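# Optimal convergence rates of convex incremental extreme learning machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex incremental extreme learning machine (CI-ELM) of Huang and Chen [Neurocomputing 70 (2007) 3056–3062] multiplies all existing output weights by one common factor whenever a random hidden node is added. This paper determines the best root mean square convergence rate that such an update can sustain, for bounded nodes whose leverage has two-sided power or logarithmic bounds and for targets that are mixtures of nodes with bounded density. For nodes $(\mathbf a\cdot\mathbf x)_+^k$ with $\mathbf a$ and $\mathbf x$ uniform on the sphere $S^d$, the optimal rate is $1/n$, $(\log n)/n$ or $n^{-1/2-(2k+1)/(2d)}$, according as $d$ is less than, equal to or greater than $2k+1$. For Gaussian nodes of fixed width on the sphere it is $1/(n\log n)$. When $d>2k+1$ the lower bound is for the worst target and also covers least squares. In the other cases it holds for every nonzero target in the class, at infinitely many $n$. No rule with frozen output weights attains any of these rates. The optimal rules use the sampling distribution and the mixing density, and their steps are not confined to $[0,1]$.

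*Keywords:* Incremental extreme learning machine; Convex update; Random hidden nodes; Convergence rate; Lower bound

## 1. Introduction

A single-hidden-layer feedforward network with $n$ random hidden nodes is a linear combination $f_n$ of independent, identically distributed functions $g_i(\mathbf x)=G(\mathbf x,\mathbf a_i,b_i)$, $i\le n$. Incremental algorithms obtain $f_n$ from $f_{n-1}$ and $g_n$ alone. Two updates have been used for this purpose.

(1) *Frozen update.* The incremental extreme learning machine (I-ELM) [12] keeps the existing output weights:
$$f_n=f_{n-1}+\beta_ng_n.\tag{1}$$

(2) *Convex update.* CI-ELM [11], following Barron [6], rescales them:
$$f_n=(1-\beta_n)f_{n-1}+\beta_ng_n.\tag{2}$$

Both algorithms choose $\beta_n$ by an unconstrained line search. Huang and Chen [11] found experimentally that (2) converges faster than (1), and pointed out that other choices of the output weights may exist. They gave no rate. This leaves two questions: how fast can (2) converge with the best choice of $\beta_n$, and could a better choice in (1) do equally well?

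For targets that are mixtures of nodes, the rate $n^{-1/2}$ is given by Monte Carlo averaging [15] and by the relaxed line search of Griebel and Oswald [10]. Bach [3] obtained faster rates, determined by the spectrum of the nodes, when all $n$ output weights are optimized together. That optimization is what (1) and (2) are designed to avoid.

This paper answers both questions under leverage conditions on the nodes. For rough nodes, update (2) can match the worst-case rate of full least squares. For smoother nodes it saturates at $1/n$, and for nodes with logarithmic leverage it saturates at $1/(n\log n)$. These two limits hold even if the common factor is chosen freely and all future nodes are known. In every case the frozen update is strictly slower.

## 2. Proposed rule and its optimality

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of a separable real space $L^2(X)$. The nodes $g_1,g_2,\ldots$ are independent copies of a random function $g$ with $\|g\|$ bounded. Statements about $g$, including suprema and infima, are understood almost surely. Put $\Sigma=\mathbb E[g\otimes g]$, so that $\langle v,\Sigma v\rangle=\mathbb E\langle v,g\rangle^2$. The letters $c,C$ denote positive constants independent of $n$.

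**Definition 2.1.** A *rescaling rule* for a target $f$ is a sequence $f_0=0$, $f_n=\alpha_nf_{n-1}+\beta_ng_n$, with real random variables $\alpha_n,\beta_n$, whose errors
$$e_n=f-f_n,\qquad \varepsilon_n=(\mathbb E\|e_n\|^2)^{1/2}$$
are finite. It is *convex* if $\alpha_n=1-\beta_n$ and *frozen* if $\alpha_n=1$. It is *online* if $\alpha_n,\beta_n$ are determined by $g_1,\ldots,g_n$ and by randomness independent of the nodes. Every rule may depend on $f$ and on the law of $g$.

**Definition 2.2.** The class $\mathcal F_W$ consists of the targets $f=\mathbb E[w(g)g]$ with $|w|\le W$ and $\mathbb Ew(g)=1$.

**Definition 2.3.** The *leverage* of a node [3] is
$$\ell(g,\lambda)=\langle g,(\Sigma+\lambda)^{-1}g\rangle=\sup\{\langle v,g\rangle^2:\langle v,(\Sigma+\lambda)v\rangle\le1\}.$$
Let $\hat\ell\ge\ell$ be the same quantity for the extended node $\hat g=(g,1)\in L^2\oplus\mathbb R$ and its operator $\hat\Sigma$. A *growth function* is either of power type, $\varphi(\lambda)=\lambda^{-\gamma}$ with $0<\gamma<1$, or of logarithmic type, $\varphi(\lambda)=\log^q(2/\lambda)$ with $q>0$. We use the conditions
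$$(\mathrm U_\varphi)\quad\hat\ell(g,\lambda)\le C\varphi(\lambda),\qquad\qquad(\mathrm L_\varphi)\quad\ell(g,\lambda)\ge c\varphi(\lambda),$$
for $0<\lambda\le1$, with nonrandom constants.

Section 3 verifies these conditions for specific nodes. The rate associated with $\varphi$ is
$$\rho_n=\begin{cases}1/(n\log(n+1)),&\varphi\text{ logarithmic},\\ 1/n,&\gamma<1/2,\\ \log(n+1)/n,&\gamma=1/2,\\ n^{-1/(2\gamma)},&\gamma>1/2.\end{cases}\tag{3}$$

**Theorem 2.1.** *Assume $(\mathrm U_\varphi)$. For every $f\in\mathcal F_W$ there is an online convex rule with $\varepsilon_n\le C\rho_n$ for all $n\ge1$. If $\varphi$ is logarithmic or $\gamma<1/2$, there is also an online frozen rule with $\varepsilon_n\le C\varphi(n^{-2})^{1/2}/n$. The constants depend only on $W$, $\varphi$ and the law of $g$.*

**Proof.** Step (a) introduces a linear scheme, steps (b) and (c) estimate its error, and step (d) puts it in the form (2). In (a)–(c) we write $g,f,\Sigma$ for $\hat g,(f,1),\hat\Sigma$. We work in the closure of the range of this operator, which contains the extended nodes and target.

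(a) Let $\zeta_n$ be uniform on $[-1,1]$, independent of each other and of the nodes. Put $w_n=w(g_n)+\zeta_n$, $\xi_n=w_ng_n-f$ and $W_1=W+1$. Then
$$\mathbb E\xi_n=0,\qquad\mathbb E[\xi_n\otimes\xi_n]\le W_1^2\Sigma.$$
Take numbers $0=\Omega_0<\Omega_1\le\Omega_2\le\cdots$ and positive operators $A_n$ with $\langle g,A_ng\rangle\le1$. Set $\omega_n=\Omega_n-\Omega_{n-1}$, $r_n=\omega_n/\Omega_n$, $F_0=0$ and
$$F_n=(1-r_n)F_{n-1}+\big[r_nw_n+(1-r_n)\langle f-F_{n-1},A_ng_n\rangle\big]g_n.\tag{4}$$
The scaled error $y_n=\Omega_n(F_n-f)$ satisfies
$$y_0=0,\qquad y_n=y_{n-1}-\langle y_{n-1},A_ng_n\rangle g_n+\omega_n\xi_n.\tag{5}$$
In particular $\mathbb Ey_n=0$.

To normalize $A_n$ we use $x^{-1/2}=\frac2\pi\int_0^\infty(x+t^2)^{-1}dt$, which gives
$$\langle g,(\Sigma+\lambda)^{-1/2}g\rangle=\frac2\pi\int_0^\infty\langle g,(\Sigma+\lambda+t^2)^{-1}g\rangle\,dt.\tag{6}$$
The part $t\ge1$ of the integral is at most $\|g\|^2$.

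(b) Let $\varphi$ be of power type. By (6) and $(\mathrm U_\varphi)$, the quantity $\langle g,(\Sigma+\rho_n^2)^{-1/2}g\rangle$ is at most a constant times $1$, $\log(n+1)$ or $\rho_n^{1-2\gamma}$ in the three power cases of (3). In each case it is at most $C_0n\rho_n$. Choose
$$\omega_n=n,\qquad A_n=\frac{(\Sigma+\rho_n^2)^{-1/2}}{C_0n\rho_n}.\tag{7}$$
Since $n\rho_n$ is nondecreasing, so are the operators
$$n^2A_n^{-1}=C_0\,n\,(n\rho_n)\big(n^2\Sigma+(n\rho_n)^2\big)^{1/2}.$$

Let $M_nv=v-\langle v,A_ng_n\rangle g_n$ and $\Gamma_n=\mathbb E[y_n\otimes y_n]$. The vector $y_{n-1}$ has mean zero and is independent of $(g_n,w_n)$. Hence
$$\Gamma_n\le\mathbb E[M_n\Gamma_{n-1}M_n^*]+W_1^2n^2\Sigma.$$
Moreover,
$$\mathbb E[M_nA_n^{-1}M_n^*]=A_n^{-1}-2\Sigma+\mathbb E[\langle g,A_ng\rangle\,g\otimes g]\le A_n^{-1}-\Sigma.$$
Induction gives
$$\Gamma_n\le W_1^2n^2A_n^{-1}.\tag{8}$$

Let $(\sigma_j^2,u_j)$ be the eigenpairs of $\Sigma$. By (8), $\langle A_ng,\Gamma_{n-1}A_ng\rangle\le W_1^2n^2$. In the expansion of $\mathbb E\langle u_j,M_ny_{n-1}\rangle^2$ the cross term is nonpositive, because $u_j$ is also an eigenvector of $A_n$. Therefore
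$$\mathbb E\langle u_j,y_n\rangle^2\le\mathbb E\langle u_j,y_{n-1}\rangle^2+2W_1^2n^2\sigma_j^2,$$
and so $\mathbb E\langle u_j,y_n\rangle^2\le2W_1^2n^3\sigma_j^2$. Use this bound when $\sigma_j<\rho_n$, and (8) otherwise. We obtain
$$\mathbb E\|y_n\|^2\le Cn^3\rho_n\sum_j\frac{\sigma_j^2}{(\sigma_j^2+\rho_n^2)^{1/2}}\le Cn^4\rho_n^2,$$
since the sum equals $\mathbb E\langle g,(\Sigma+\rho_n^2)^{-1/2}g\rangle$. Division by $\Omega_n^2\ge n^4/4$ gives
$$\mathbb E\|F_n-f\|^2\le C\rho_n^2.\tag{9}$$

(c) Let $\varphi$ be logarithmic, or let $\gamma<1/2$. By (6), $S=\sup\|\Sigma^{-1/4}g\|^2$ is finite. Take $A_n=\Sigma^{-1/2}/S$, understood through the inner product
$$\langle u,v\rangle_V=S^{-1}\langle\Sigma^{-1/4}u,\Sigma^{-1/4}v\rangle$$
on the Hilbert space $V=\operatorname{range}\Sigma^{1/4}$. Then $\|g\|_V\le1$. The second moment operator of $g$ in $V$ is $R=\Sigma^{1/2}/S$, and
$$\mathbb E\langle v,g\rangle_V^2=\|v\|^2/S^2.\tag{10}$$

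We first estimate how quickly (5) removes a single node. Let $z_0$ be an independent copy of $g$, and set
$$z_j=z_{j-1}-\langle z_{j-1},g_j\rangle_V\,g_j,\qquad\kappa_j=\mathbb E\|z_j\|^2/S^2,\qquad v_j=\mathbb E\|z_j\|_V^2.$$
By (10), $v_j-v_{j+1}\ge\kappa_j$. Thus $\sum_j\kappa_j\le1$.

The map $\mathcal T:B\mapsto\mathbb E[(I-g\otimes_Vg)B(I-g\otimes_Vg)]$ is a positive semidefinite contraction of the Hilbert–Schmidt operators on $V$. Hence $\kappa_j=\operatorname{tr}(R\,\mathcal T^jR)$ is nonincreasing, and $\kappa_{2k}\le v_k/k$.

Fix $k\ge1$, and put $\Delta=(R+1/k)^{-1}$ and $\mu=S/k$. Since $\arctan x\ge x/(1+x)$,
$$\frac1{\sigma^2+\mu\sigma}\le\frac1\mu\int_0^\mu\frac{dt}{\sigma^2+t^2}.$$
The spectral theorem and $(\mathrm U_\varphi)$ then give $D:=\sup\langle g,\Delta g\rangle_V\le C\varphi(k^{-2})$.

Let $\psi_j=\mathbb E\langle z_j,\Delta z_j\rangle_V$ and $\chi_j=\mathbb E\langle z_j,\Delta Rz_j\rangle_V$. Expanding one step gives
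$$\psi_0\le D,\qquad\psi_{j+1}\le\psi_j-2\chi_j+D\kappa_j.$$
It follows that $\psi_j\le2D$ and $\sum_j\chi_j\le D$. Now $v_j=\chi_j+\psi_j/k$ is nonincreasing, so averaging over $j<k$ yields $v_k\le3D/k$. Consequently
$$\kappa_{n-1}\le C\varphi(n^{-2})/n^2\qquad(n\ge1).\tag{11}$$

By (5), $y_n=\sum_{m\le n}\omega_mM_n\cdots M_{m+1}\xi_m$. These terms are orthogonal in mean, because $\xi_m$ is centered and independent of all later steps. Bounding each conditional variance by the corresponding second moment, we get
$$\mathbb E\|y_n\|^2\le W_1^2S^2\sum_{m\le n}\omega_m^2\kappa_{n-m}.\tag{12}$$
With $\Omega_n=1$ for all $n\ge1$, the first component of (4) is a frozen rule. Then (11) and (12) prove the second assertion of the theorem.

For logarithmic $\varphi$, choose instead
$$\Omega_n=\log^{1+q/2}(n+1).\tag{13}$$
Both $\omega_n^2$ and $\kappa_{n-1}$ are at most $Cn^{-2}\log^q(n+1)$, which is summable. Splitting (12) at $m=n/2$ gives the same bound for $\mathbb E\|y_n\|^2$. Division by $\Omega_n^2$ proves (9) in this case too.

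(d) Return to the original notation, and write the scheme satisfying (9) as $F_n=(N_n,s_n)\in L^2\oplus\mathbb R$. Here $s_n$ is the sum of the output weights of the network $N_n$. As long as these sums are nonzero, $f_n=N_n/s_n$ satisfies (2), with $\beta_n$ equal to the bracket in (4) divided by $s_n$. The first step has $\beta_1=1$.

Fix $0<\theta\le1/2$ and let $\tau$ be the first $n\ge1$ with $|s_n|<\theta$. At time $\tau$ take $\beta_\tau=1$, and restart the whole procedure with the next node. This defines an online convex rule.

Let $p_m=\mathbb P(\tau=m)$. By (9), $p_m\le C\rho_m^2$. Also $p_m\le\theta/r_m$, because $s_m$ contains the independent term $r_m\zeta_m$. Since $\sum\rho_m^2<\infty$, the sum $p=\sum p_m$ tends to zero with $\theta$, uniformly on $\mathcal F_W$. Choose $K\ge1$ with $\rho_j^2\le K\rho_n^2$ for $n/2\le j\le n$, and then $\theta$ with $pK\le1/2$.

Before $\tau$ we have $\|e_n\|\le\theta^{-1}(\|N_n-f\|+|s_n-1|\,\|f\|)$. Writing $a_n=\varepsilon_n^2$ for $n\ge1$ and $a_0=\sup\|g-f\|^2$, we obtain
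$$a_n\le C\rho_n^2+\sum_{m=1}^np_ma_{n-m}.$$
Summing over $n$ shows that $\sum a_n\le C$. The terms with $m>n/2$ therefore contribute at most $C\rho_n^2$, and
$$a_n\le C_1\rho_n^2+p\max_{n/2\le j<n}a_j,$$
where an empty maximum is zero. Induction gives $a_n\le2C_1\rho_n^2$. □

The construction can be summarized as follows.

**Algorithm.** Given $f\in\mathcal F_W$, its density $w$ and the law of the nodes:

*Step 1. Initialization:* Choose $\Omega_n$ and $A_n$ by (7) for power growth. For logarithmic growth use (13) and $A_n=\hat\Sigma^{-1/2}/S$. Choose $\theta$ as in step (d), and set $F_0=0$.

*Step 2. Learning step:* For each new random node,

- (a) update $F_n=(N_n,s_n)$ by (4);
- (b) if $|s_n|\ge\theta$, output $N_n/s_n$;
- (c) otherwise output the new node, and reset $F$ and the counter $n$ to zero.

We now show that these rates cannot be improved. Small consecutive errors force small steps. Small steps can neither cancel an early node of large leverage nor shrink its weight quickly, so that node remains visible in the error.

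**Theorem 2.2.** *Assume $(\mathrm L_\varphi)$. Let $f\ne0$ and $\delta=\inf\operatorname{dist}(g,\mathbb Rf)$. If $f\in\mathcal F_W$, then $\delta>0$. Furthermore:*

*(i) If $\delta>0$, and $\varphi$ is logarithmic or $\gamma<1/2$, then every rescaling rule, online or not, satisfies*
$$\limsup_{n\to\infty}\varepsilon_n/\rho_n\ge c>0,$$
*with $c$ independent of the rule.*

*(ii) If $\gamma=1/2$ and $f\in\mathcal F_W$, the same holds for every online rescaling rule.*

*(iii) For any growth function and any $f\ne0$, every frozen rule, online or not, satisfies*
$$\liminf_{n\to\infty}\ \varphi(n^{-2})^{-1/2}\sum_{j=1}^n\varepsilon_j>0.$$

**Proof.** Put
$$\pi(v)=\langle v,f\rangle/\|f\|^2,\qquad Pv=v-\pi(v)f,\qquad M=\sup\|g\|/\|f\|,\qquad H_n=\sum_{j=1}^n\varepsilon_j.$$
If $f\in\mathcal F_W$, then
$$|\langle v,f\rangle|\le W\langle v,\Sigma v\rangle^{1/2}.\tag{14}$$
Hence $\ell(g,\lambda)^{1/2}\le MW+\lambda^{-1/2}\|Pg\|$. Taking one sufficiently small $\lambda$ in $(\mathrm L_\varphi)$ shows that $\delta>0$.

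Steps (a) and (b) below prove a basic inequality. Steps (c)–(e) derive the three assertions.

(a) Assume $\delta>0$. Suppose there are an integer $m\ge1$ and an event $\mathcal E$ of probability at least $3/4$ on which
$$\|e_j\|\le\min\{\|f\|/2,\ \delta/(16M)\}\quad\text{for all }j\ge m.\tag{15}$$
On $\mathcal E$ we have $\pi(f_j)\ge1/2$ for $j\ge m$. Define
$$x_j=\frac{f_j}{\pi(f_j)}-f=-\frac{Pe_j}{\pi(f_j)},\qquad\beta_j'=\frac{\beta_j}{\pi(f_j)}.$$
Then $\|x_j\|\le2\|e_j\|$. Applying $\pi$ to the update eliminates $\alpha_j$ and gives, for $j>m$,
$$x_j=(1-\beta_j'\pi(g_j))x_{j-1}+\beta_j'Pg_j=x_{j-1}+\beta_j'h_j,\qquad h_j=Pg_j-\pi(g_j)x_{j-1}.\tag{16}$$
By (15), $\|h_j\|\ge\delta/2$. Thus
$$|\beta_j'|\le\frac4\delta(\|e_j\|+\|e_{j-1}\|),\qquad M|\beta_j'|\le\frac12.\tag{17}$$
Set $B_n=\mathbb E\big[1_{\mathcal E}\sum_{m<j\le n}|\beta_j'|\big]$. By (17), $B_n\le8H_n/\delta$.

(b) We claim that, for $n>2m$,
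$$\varphi(n^{-2})^{1/2}\le C(1+H_n)\exp(8MB_n),\tag{18}$$
where $C$ may depend on $m$.

Give $L^2$ the inner product $\langle\cdot,(\Sigma+n^{-2})\,\cdot\rangle$. In this geometry let $u$ be a unit normal to $\ker\pi$. For $i\le m$, let $v_i$ maximize $\langle v,g_i\rangle$ over the unit ball of $\ker\pi$. Then
$$\ell(g_i,n^{-2})=\langle v_i,g_i\rangle^2+\langle u,g_i\rangle^2.$$
The vector $u$ is nonrandom and $v_i$ depends only on $g_i$. Hence
$$\|v_i\|\le n,\qquad\mathbb E\langle u,g_i\rangle^2\le1,\qquad\mathbb E\langle v_i,g_j\rangle^2\le1\quad(j\ne i).\tag{19}$$

Choose a nonrandom $n'\in(n/2,n]$ with $n\varepsilon_{n'}\le2H_n$. On $\mathcal E$, put $\Pi_j=\prod_{m<l\le j}(1-\beta_l'\pi(g_l))$. By (16),
$$x_m=\frac{x_{n'}}{\Pi_{n'}}-\sum_{m<j\le n'}\frac{\beta_j'}{\Pi_j}Pg_j.\tag{20}$$
By (17), $0<\Pi_j^{-1}\le Y:=\exp\big(2M\sum_{m<l\le n}|\beta_l'|\big)$ for $m<j\le n$.

Write $x_m=\sum_{j\le m}c_jg_j-f$. Since $\sum_jc_j\pi(g_j)=1$, a coefficient $c_i$ of largest modulus satisfies $|c_i|\ge1/(mM)$. Pair (20) with $v_i$, use $\langle v_i,f\rangle=0$, and divide by $c_i$. This gives $\ell(g_i,n^{-2})^{1/2}\le YZ_i$, where
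$$Z_i=|\langle u,g_i\rangle|+\sum_{j\le m,\,j\ne i}|\langle v_i,g_j\rangle|+mM\Big(2n\|e_{n'}\|+\sum_{m<j\le n}|\beta_j'|\,|\langle v_i,g_j\rangle|\Big).$$

The index $i$ is random, so we bound $Z_i$ by $Z=Z_1+\cdots+Z_m$. By (17), (19) and the Cauchy–Schwarz inequality, $\mathbb E[1_{\mathcal E}Z]\le C(1+H_n)$. This uses no independence between weights and nodes. By Markov's inequality, with probability at least $1/4$ the event $\mathcal E$ occurs, $Z\le4C(1+H_n)$ and $Y\le\exp(8MB_n)$. Now $(\mathrm L_\varphi)$ gives (18).

(c) To prove (i), suppose $\varepsilon_n\le\eta\rho_n$ for all large $n$. Then $\sum\varepsilon_n^2<\infty$, so $e_n\to0$ almost surely and (15) holds for suitable $m$ and $\mathcal E$.

In the power case $H_n\le\eta\log n+O(1)$, and (18) gives
$$n^\gamma\le C(\log n)\,n^{64M\eta/\delta}.$$
Thus $\eta\ge\gamma\delta/(64M)$. In the logarithmic case $H_n\le\eta\log\log n+O(1)$, and
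$$(\log n)^{q/2}\le C(\log\log n)(\log n)^{64M\eta/\delta}.$$
Thus $\eta\ge q\delta/(128M)$.

(d) To prove (ii), suppose $\varepsilon_n\le\eta\log(n+1)/n$ for all large $n$. We need a sharper estimate of $B_n$. Since $\sum n^{1/2}\varepsilon_n^2<\infty$, we can choose $m$ and $\mathcal E$ so that, in addition to (15), $\|e_j\|\le j^{-1/4}$ on $\mathcal E$ for $j\ge m$. In this step the constants $c,C$ do not depend on the rule.

For large $N\ge m$ put $A=(\Sigma+N^{-1/2})^{-1/2}$ and $\|v\|_A^2=\langle v,Av\rangle$. Identity (6), applied to the original nodes, and $(\mathrm L_\varphi)$ give $\|g\|_A^2\ge c\log N$. Since $A\Sigma A\le I$, (14) gives $\|Af\|\le W$. On $\mathcal E$, for $j>N$,
$$\|x_{j-1}\|_A^2\le4N^{1/4}\|e_{j-1}\|^2\le4\|e_{j-1}\|.$$
Hence, for large $N$ and a smaller $c$,
$$\|h_j\|_A^2\ge s:=c\log N,\qquad|\langle Ax_{j-1},h_j\rangle|\le2|\langle APe_{j-1},g_j\rangle|+C\|e_{j-1}\|.$$
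The rule is online, so $e_{j-1}$ is independent of $g_j$. The right side of the last inequality therefore has second moment at most $C\varepsilon_{j-1}^2$.

By (16), on $\mathcal E$,
$$\|x_j\|_A^2-\|x_{j-1}\|_A^2\ge\frac s2(\beta_j')^2-\frac2s\langle Ax_{j-1},h_j\rangle^2.$$
Summing over $N<j\le2N$ and taking expectations, we find for large $N$
$$\mathbb E\Big[1_{\mathcal E}\sum_{N<j\le2N}(\beta_j')^2\Big]\le\frac{8N^{1/4}}s\,\varepsilon_{2N}^2+\frac C{s^2}\sum_{N\le j<2N}\varepsilon_j^2\le\frac{C\eta^2}N.$$
By the Cauchy–Schwarz inequality, each such dyadic block contributes at most $C\eta$ to $B_n$. Thus $B_n\le C\eta\log n+O(1)$, while $H_n=O(\log^2n)$. The left side of (18) is $n^{1/2}$, so $8MC\eta\ge1/2$.

(e) To prove (iii), note that $(\mathrm L_\varphi)$ implies $\inf\|g\|>0$. If $\varepsilon_n>\|f\|/4$ for all $n$, the assertion follows from $\varphi(n^{-2})\le Cn^2$. Otherwise choose $m$ with $\varepsilon_m\le\|f\|/4$. The event $\mathcal E=\{\|e_m\|\le\|f\|/2\}$ has probability at least $3/4$, and on it $\max_{i\le m}|\beta_i|\ge1/(2mM)$. For a frozen rule,
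$$|\beta_j|\le C(\|e_j\|+\|e_{j-1}\|),\qquad\langle v_i,f_m\rangle=-\langle v_i,e_{n'}\rangle-\sum_{m<j\le n'}\beta_j\langle v_i,g_j\rangle.$$
These replace (17) and (20) in step (b), with $Y=1$. We obtain $\varphi(n^{-2})^{1/2}\le C(1+H_n)$, which proves (iii). □

In the remaining case $\gamma>1/2$, even a recalculation of all output weights cannot improve the worst-case rate.

**Theorem 2.3.** *Assume $(\mathrm U_\varphi)$ and $(\mathrm L_\varphi)$ with $\varphi(\lambda)=\lambda^{-\gamma}$. For every $n\ge1$ there is $f\in\mathcal F_2$ such that*
$$\mathbb E\operatorname{dist}^2(f,\operatorname{span}\{g_1,\ldots,g_n\})\ge cn^{-1/\gamma}.$$

**Proof.** Let $(\sigma_j^2,u_j)$ be the eigenpairs of $\Sigma$ in decreasing order, and let $J(\lambda)=\#\{j:\sigma_j^2\ge\lambda\}$. Then $J(\lambda)\le2\mathbb E\ell(g,\lambda)\le C\lambda^{-\gamma}$. For $0<t<1$,
$$c\lambda^{-\gamma}\le\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}\le J(t\lambda)+\frac1\lambda\int_0^{t\lambda}J(x)\,dx\le J(t\lambda)+Ct^{1-\gamma}\lambda^{-\gamma}.$$
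Fixing a small $t$ shows that $J(\lambda)\asymp\lambda^{-\gamma}$ for small $\lambda$. Choose such a $\lambda\asymp n^{-1/\gamma}$ with $J=J(\lambda)\ge2(n+1)$.

The functions $z_j(g)=\langle u_j,g\rangle/\sigma_j$ are orthonormal for the law of $g$, whose $L^2$ norm we denote by $|\cdot|_2$. They satisfy $\sum_{j\le J}z_j^2\le2\ell(g,\lambda)\le CJ$. With independent random signs $\zeta_j$, put $Z=J^{-1/2}\sum_{j\le J}\zeta_jz_j$. Then $\mathbb E_\zeta Z^4\le C$ pointwise. Hence, for a large constant $K$, the truncation $Z'=Z1_{\{|Z|\le K\}}$ satisfies $\mathbb E_\zeta|Z-Z'|_2^2\le1/16$. Define
$$w=1+\frac{Z'-\mathbb E_gZ'}{2K},\qquad f=\mathbb E_g[wg]\in\mathcal F_2.$$

Fix $g_1,\ldots,g_n$. Consider the functions $\psi(g)=\langle v,g\rangle$, where $v\in\operatorname{span}\{u_1,\ldots,u_J\}$ is orthogonal to $g_1,\ldots,g_n$ and $\mathbb Eg$. They form a space of dimension at least $J/2$. Let $Q$ be the orthogonal projection onto it. For these functions $\|v\|\le\lambda^{-1/2}|\psi|_2$ and $\langle v,f\rangle=\mathbb E_g[\psi Z']/(2K)$. Therefore
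$$\operatorname{dist}(f,\operatorname{span}\{g_1,\ldots,g_n\})\ge\lambda^{1/2}|QZ'|_2/(2K).$$
Since $\mathbb E_\zeta|QZ|_2^2\ge1/2$, we have $(\mathbb E_\zeta|QZ'|_2^2)^{1/2}\ge2^{-1/2}-1/4$. Average over the nodes and then select the signs. □

**Remark 1.** Theorem 2.2(i) and (ii) concern rates valid at all network sizes. They do not exclude smaller errors at selected sizes. Some condition like $(\mathrm L_\varphi)$ is needed, since I-ELM converges geometrically when the nodes span a finite-dimensional space containing the target.

**Remark 2.** Update (2) is introduced in [11] with $0\le\beta_n\le1$, but the formula and algorithm given there do not enforce this restriction. Neither does Theorem 2.1. The lower bounds hold with or without it.

**Remark 3.** Several ingredients come from earlier work.

- The covariance bound (8) follows the analysis of constant-step stochastic gradient descent [5].
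- The estimate of $v_k$ adapts Berthier et al. [7]. After our change of inner product, the frozen upper bound is essentially theirs, apart from the endpoint exponent and the last iterate.
- The feedback in (5) is related to the self-balancing walk [1], and the use of $\Sigma^{-1/2}$ to the square-root kernels of [9].
- Theorem 2.3 is a bounded-density version of the usual dimension argument, as in [3].
- Bounding a step by two consecutive errors, as in (17), is the idea behind the Sobol'–Owen restriction on extensible quadrature [14]. There the weights are equal, so the step is known to be $1/n$. Here the steps are arbitrary, and the restriction on them comes from (18).

Rates near $1/n$ were also known in related settings. Online thinning gives discrepancy $O(n^{-1}\log^{2d+1}n)$ for uniform points in a cube [8]. Herding gives $O(1/n)$ with optimized nodes, under an interior condition that fails for the infinite-dimensional kernels studied in [4]. To our knowledge, the sharp rates (3) for random nodes and their separation from all frozen rules are new.

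## 3. Performance evaluation

We evaluate the rates analytically. Let $X=S^d$, $d\ge1$, carry the uniform measure, and let $g(\mathbf x)$ be a function of $\mathbf a\cdot\mathbf x$ with $\mathbf a$ uniform on $S^d$. By rotation invariance, both leverages are independent of $\mathbf a$ and equal their means. Thus
$$\ell(g,\lambda)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda},\qquad\ell\le\hat\ell\le\ell+1.$$
The last inequality holds because the supremum defining $\hat\ell$ has one more dimension, whose contribution has mean at most one. The $\sigma_j$ are the moduli of the Funk–Hecke coefficients, and degree $l$ has multiplicity $\asymp l^{d-1}$. The nodes form a compact set not containing zero. Hence $\delta>0$ for every target that is not a multiple of a node.

(1) *Threshold and rectified power nodes.* Let $g(\mathbf x)=(\mathbf a\cdot\mathbf x)_+^k$ with an integer $k\ge0$, where $k=0$ is the threshold node. For $l>k$, the coefficient of degree $l$ vanishes when $l-k$ is even and has modulus $\asymp l^{-(d+2k+1)/2}$ otherwise [2, Appendix D]. Both conditions therefore hold with $\gamma=d/(d+2k+1)$.

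(2) *Gaussian RBF nodes.* Let $g(\mathbf x)=\exp(-b\|\mathbf x-\mathbf a\|^2)$ with $b>0$ fixed. The coefficient of degree $l$ is a constant multiple of the modified Bessel function $I_{l+(d-1)/2}(2b)$ [13], which is $\exp(-(1+o(1))\,l\log l)$. Hence $\ell(g,\lambda)\asymp(\log\lambda^{-1}/\log\log\lambda^{-1})^d$ as $\lambda\to0$. So $(\mathrm U_\varphi)$ holds with $q=d$, and $(\mathrm L_\varphi)$ with any $0<q<d$. The rate (3) does not depend on $q$.

**Table 1.** Root mean square rates on $S^d$ for nonzero targets in $\mathcal F_W$, $W\ge2$.

| Nodes | Optimal rate of update (2) | Update (1) cannot have error $o(\cdot)$ of |
|---|---|---|
| $(\mathbf a\cdot\mathbf x)_+^k$, $d>2k+1$ | $n^{-1/2-(2k+1)/(2d)}$ (worst target) | $n^{-(2k+1)/(d+2k+1)}$ |
| $(\mathbf a\cdot\mathbf x)_+^k$, $d=2k+1$ | $n^{-1}\log n$ (every target, online rules) | $n^{-1/2}$ |
| $(\mathbf a\cdot\mathbf x)_+^k$, $d<2k+1$ | $n^{-1}$ (every target) | $n^{-(2k+1)/(d+2k+1)}$ (attained) |
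| Gaussian, fixed width | $(n\log n)^{-1}$ (every target) | $n^{-1}(\log n)^{q/2-1}$, $0<q<d$ |

For example, with rectified linear nodes on $S^2$ the optimal frozen rate is $n^{-3/5}$ and the optimal convex rate is $n^{-1}$. With threshold nodes on $S^d$, $d\ge2$, no frozen rule improves on $n^{-1/(d+1)}$, while the convex update attains $n^{-1/2-1/(2d)}$.

The upper bound also covers the sigmoid and Gaussian nodes tested in [11], whose parameters we take uniform on a box in $\mathbb R^{d+1}$, with $X\subset\mathbb R^d$ compact. These nodes extend holomorphically to a neighborhood of the box. As a function of the parameters, $\langle v,\hat g\rangle$ is therefore uniformly within $Ce^{-cK}\|v\|$ of a polynomial of degree at most $K$ in each variable. By the Legendre expansion, the supremum of such a polynomial is at most $(K+1)^{d+1}$ times its root mean square. Taking $K\asymp\log(2/\lambda)$ gives $(\mathrm U_\varphi)$ with $q=2d+2$. Thus update (2) attains $O(1/(n\log n))$ on $\mathcal F_W$ for these nodes. We do not claim $(\mathrm L_\varphi)$ or a matching lower bound for them.

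## 4. Conclusion

Under two-sided leverage conditions, (3) is the best rate that an online convex update can sustain on bounded mixtures of nodes. Choosing the common factor independently of the new weight does not improve it, and freezing the weights makes it strictly worse. For rough nodes, one common rescaling per step achieves the worst-case order of least squares. For smoother nodes the rate saturates at $1/n$, or at $1/(n\log n)$ when the leverage is logarithmic. Whether the same rates can be attained with $0\le\beta_n\le1$, or without knowledge of the mixing density, is left open.
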